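# Error bounds without loss of rate for the double-exponential formula for the principal logarithm of a general matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Okayama and Setogawa gave an explicit error bound for the double-exponential formula for $\log(A)$ with mesh size $1/n$. It requires $A$ to be diagonalizable with positive eigenvalues, and its exponent contains a loss factor $q<1$. We remove both restrictions. For every $\lambda\notin(-\infty,0]$ and every $n$ with $\pi^2n\ge|\log|\lambda||+2$, the scalar error is at most $38/(e^{2\pi nd(\lambda)}-1)$, where $d(\lambda)$ is an elementary function that locates the nearest pole of the integrand. Beyond an explicit threshold for $n$, this gives explicit bounds for every matrix with no eigenvalues on $(-\infty,0]$. If such a matrix has an eigenvalue other than $1$, we also find the leading term of the error, including its dependence on the Jordan structure. The resulting order cannot be lowered, apart from exceptions confined to a countable set of positive eigenvalues. For Hermitian positive definite matrices, the best asymptotic constant is $4\pi$. All results assume exact arithmetic.

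## 1. Introduction

This paper concerns the accuracy of a quadrature method for the matrix logarithm. We call $A\in\mathbb C^{m\times m}$ *admissible* if its spectrum $\Lambda(A)$ does not meet $(-\infty,0]$. Such a matrix has a principal logarithm $\log(A)$, whose eigenvalues lie in the strip $|\operatorname{Im}z|<\pi$ [2].

Quadrature is an alternative to inverse scaling and squaring [3] that needs only independent shifted linear solves. Tatsuoka et al. [4] applied the double-exponential (DE) formula of Takahasi and Mori [5] to this problem. In the form used in [1], it starts from
$$
\log(A)=\int_{-\infty}^{\infty}F_{\rm DE}(x)\,dx,\qquad
F_{\rm DE}(x)=(A-I)\left(A+e^{-\pi\sinh x}I\right)^{-1}\frac{\pi\cosh x}{1+e^{\pi\sinh x}} .
$$
For positive integers $n$ and $N$, put
$$
S_{n,N}(A)=\frac1n\sum_{k=-N}^{N}F_{\rm DE}(k/n),\qquad
S_n(A)=S_{n,N_n}(A),\qquad N_n=\lceil n\operatorname{arsinh}(\pi n)\rceil .
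$$

For Hermitian positive definite (HPD) matrices, Tatsuoka et al. [6] determined the half-width $d_*$ of the strip in which the integrand is analytic. They stated the rate $e^{-2\pi nd_*}$ for the discretization error. Okayama and Setogawa [1] pointed out that analyticity in the open strip does not justify this rate. They introduced $S_n$ and proved an explicit bound of order $e^{-2\pi nqd_*}$ for each $q<1$, for diagonalizable matrices with positive eigenvalues. A similar loss factor occurs in the analysis of fractional powers by Aceto and Novati [7]. The adaptive algorithm of [1] accepts every admissible matrix, but the theory there does not cover nonreal eigenvalues or Jordan blocks.

We analyze the same formula on the whole admissible class. Write $\log\lambda=\alpha+i\beta$ with $|\beta|<\pi$, and define $d(\lambda)\in(0,\pi/2]$ by
$$
\sin d(\lambda)=\frac{\sqrt{\alpha^2+(2\pi-|\beta|)^2}-\sqrt{\alpha^2+\beta^2}}{2\pi}. \tag{1.1}
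$$
Also put
$$
d_*=\min_{\lambda\in\Lambda(A)}d(\lambda),\qquad \Phi_n(d)=\frac1{e^{2\pi nd}-1}.
$$
Our results are as follows.

1. If $\lambda\notin(-\infty,0]$ and $\pi^2n\ge|\alpha|+2$, then $|\log\lambda-S_n(\lambda)|\le38\,\Phi_n(d(\lambda))$. This transfers to matrices through the spectrum (for diagonalizable matrices) or the numerical range (if it avoids $(-\infty,0]$). Through the Schur form, it gives an explicit bound with exponent $2\pi nd_*$ for every admissible matrix, once $n$ passes an explicit threshold (Theorems 3.5 and 3.7).
2. If $A$ is admissible and $\Lambda(A)\ne\{1\}$, the error is $O(n^{\nu-1}e^{-2\pi nd_*})$. Here $\nu$ is the size of the largest Jordan block among the eigenvalues with $d(\lambda)=d_*$. We give the leading term. The order cannot be lowered unless all these blocks of size $\nu$ belong to an explicit countable set of positive eigenvalues (Theorem 3.8).
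3. For HPD matrices $A\neq I$, we give a bound valid for all $n$ and $N$. For $N=N_n$ it is asymptotic to $4\pi e^{-2\pi nd_*}$, and $4\pi$ cannot be replaced by a smaller constant (Theorem 3.6).

Extracting residues from the error of the trapezoidal rule is a classical technique [8], used for example in [9] for rational approximation of the square root. The difficulty here is uniformity in $\lambda$. Poles merge as $\lambda\to1$ and approach the real axis as $\lambda$ approaches the cut. We estimate the error only on the two edges of the strip $0\le\beta\le\pi$ and then apply the maximum principle in the variable $\log\lambda$. For Gauss–Legendre quadrature, matrix error estimates were given by Aceto and Durastante [10]. When a spectral interval is known, the rules in [11, 12] converge geometrically in the number of nodes. We do not claim that the DE formula is faster than those rules.

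Section 2 recalls the bound of [1]. Section 3 contains the new bounds and their proofs. Section 4 evaluates them in examples, and Section 5 concludes.

## 2. The error bound of Okayama and Setogawa

For $\lambda>0$, the quantity $d=d(\lambda)$ satisfies
$$
|\log\lambda|=\frac{\pi\cos^2d}{\sin d}, \tag{2.1}
$$
so it agrees with the half-width $d_0(\lambda)$ of [1, 6].

**Theorem 2.1** (Okayama and Setogawa [1, Theorem 3.4]). *Let $A$ be HPD, $L=\|\log(A)\|_2$ and $0<q<1$. There is an explicit $\gamma=\gamma(L,q)\in(0,1)$ such that, for all $n\geq1$,*
$$
\|\log(A)-S_n(A)\|_2\le2L\left\{\gamma^{-1}+e^{2q\cos d_*}\right\}\Phi_n(qd_*).
$$

If $A=VDV^{-1}$ with $D$ positive diagonal, the bound for $D$ holds for $A$ with the extra factor $\kappa(V)=\|V\|_2\|V^{-1}\|_2$ [1, Theorem 3.6].

**Remark 2.1.** One cannot let $q\to1$, because then $\gamma\to0$. The proof integrates the modulus of the integrand along $\operatorname{Im}x=\pm qd_*$, and the limiting lines pass through poles.

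## 3. Error bounds obtained in this study

### 3.1. Idea of the analysis

Write $\lambda=e^s$ with $s=\alpha+i\beta$ and $|\beta|<\pi$. Let $f_{\rm DE}(x,\lambda)$ be the scalar version of $F_{\rm DE}(x)$, and put
$$
G(u,s)=\frac{\sinh s}{\cosh u+\cosh s}=\frac12\tanh\frac{u+s}2-\frac12\tanh\frac{u-s}2 .
$$
With $u=\pi\sinh x$, we have $f_{\rm DE}(x,\lambda)=\frac\pi2\cosh x\,\{\tanh\frac{u+s}2-\tanh\frac u2\}$. Hence
$$
f_{\rm DE}(x,\lambda)+f_{\rm DE}(-x,\lambda)=\pi\cosh x\;G(\pi\sinh x,s). \tag{3.1}
$$
The pairing cancels the poles that do not depend on $\lambda$. For $s\ne0$, the poles of $G(\cdot,s)$ are $-\epsilon s+(2j+1)\pi i$ with $\epsilon=\pm1$ and $j\in\mathbb Z$. They are simple, with residue $\epsilon$. Also $\int_{\mathbb R}G(u,s)\,du=2s$.

Let $\zeta(u)=\operatorname{arsinh}(u/\pi)$ be the principal branch on the upper half-plane slit along $[i\pi,i\infty)$. It extends continuously to $\mathbb R$ and to each side of the slit. For $\omega>0$, define
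$$
\Psi_\omega(u)=e^{i\omega\zeta(u)},\qquad J_\omega(s)=\int_{-\infty}^\infty G(u,s)\Psi_\omega(u)\,du .
$$
Thus $J_\omega(s)$ is the Fourier transform of the even Schwartz function (3.1), and it is analytic and odd in $s$. Poisson summation gives
$$
S_{n,N}(\lambda)-\log\lambda=\sum_{j=1}^\infty J_{2\pi jn}(s)-T_{n,N}(s), \tag{3.2}
$$
where
$$
T_{n,N}(s)=\frac\pi n\sum_{k>N}\cosh(k/n)\,G(\pi\sinh(k/n),s).
$$

For $u=t+iv$ with $v\ge0$, put $y(u)=\operatorname{Im}\zeta(u)\in[0,\pi/2]$, so that $|\Psi_\omega|=e^{-\omega y}$. A direct calculation gives $|u\pm i\pi|=\pi(\cosh\operatorname{Re}\zeta\pm\sin y)$. Therefore
$$
\sin y(u)=\frac{|u+i\pi|-|u-i\pi|}{2\pi}=\frac{2v}{|u+i\pi|+|u-i\pi|}. \tag{3.3}
$$
We use three consequences.

- **(P1)** $y$ is even in $t$ and nonincreasing in $|t|$.
- **(P2)** $y$ is nondecreasing in $v$, and strictly increasing while $y<\pi/2$.
- **(P3)** $y(cu)\ge y(u)$ for $c\ge1$.

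Property (P1) follows from the second expression, and (P2) by differentiating the first. Property (P3) follows from the second expression because $|u+ia|+|u-ia|$ is even and convex in $a\in\mathbb R$.

By (1.1), $d(\lambda)=y(\alpha+i(\pi-|\beta|))$. So $d(\lambda)$ is nonincreasing in $|\alpha|$ and $|\beta|$, and it equals $\pi/2$ only for $\lambda=1$. Moreover, (1.1) shows that
$$
|\sin d(e^s)-\sin d(e^{s'})|\le\frac{|s-s'|}\pi,\qquad \pi\sin d(e^s)\le\pi-|\beta|. \tag{3.4}
$$

### 3.2. Evaluation of the truncation error

The first estimate below is due to Okayama and Setogawa [1, Lemma 3.1]. The second adapts it to complex $s$.

**Lemma 3.1.** *Put $U=\pi\sinh(N/n)$. If $s$ is real, then $|T_{n,N}(s)|\le2\sinh|s|\,e^{-U}$. If $|\beta|<\pi$ and $U\ge|\alpha|+2$, then $|T_{n,N}(s)|\le3e^{|\alpha|-U}$.*

*Proof.* For real $s$ and $u\geq0$, we have $|G(u,s)|\le2\sinh|s|\,e^{-u}$. For complex $s$, both $|\sinh s|$ and $|\cosh s|$ are at most $\cosh\alpha$. If $u\ge|\alpha|+2$, then $\cosh u\ge\cosh2\cosh\alpha>3\cosh\alpha$, and so
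$$
|G(u,s)|\le\frac{3\cosh\alpha}{2\cosh u}\le3e^{|\alpha|-u}.
$$
Finally, $\pi\cosh x\,e^{-\pi\sinh x}$ is decreasing, and its integral over $(N/n,\infty)$ is $e^{-U}$. ∎

### 3.3. Evaluation of the discretization error

The next three lemmas are proved in Section 3.7. For $a>0$, define $x_0(a)>0$ and $d_1(a)$ by
$$
\cosh x_0(a)=\frac1{\sin d(e^a)},\qquad d_1(a)=y\left(a+2\sqrt a+2\pi i\right).
$$
Then $\zeta(\pm a+i\pi)=\pm x_0(a)+i\,d(e^a)$. The number $d_1(a)$ is given explicitly by (3.3), and it is nonincreasing in $a$.

**Lemma 3.2.** *For $a>0$ and $\omega>0$, we have $d_1(a)>d(e^a)$ and*
$$
\left|J_\omega(a)-4\pi e^{-\omega d(e^a)}\sin(\omega x_0(a))\right|\le\left(4\pi+\frac{2a+8\pi}\omega\right)e^{-\omega d_1(a)} .
$$

**Lemma 3.3.** *For $|\beta|<\pi$ and $\omega>0$,*
$$
|J_\omega(s)|\le\left(8\pi+\frac{2|\alpha|+9\pi}\omega\right)e^{-\omega d(e^s)} .
$$

**Lemma 3.4.** *Let $s_0\ne0$ and $|\operatorname{Im}s_0|<\pi$. Put $z_\epsilon(s)=\zeta(i\pi-\epsilon s)$. There is an $\eta>d(e^{s_0})$ such that, uniformly for $s$ in a neighborhood of $s_0$,*
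$$
S_n(e^s)-s=2\pi i\sum_{\epsilon}\epsilon\,e^{2\pi inz_\epsilon(s)}+O(e^{-2\pi n\eta})\qquad(n\to\infty).
$$
*The sum is over those $\epsilon=\pm1$ with $\epsilon\operatorname{Im}s_0\ge0$. For these $\epsilon$, we have $\operatorname{Im}z_\epsilon(s_0)=d(e^{s_0})$.*

### 3.4. Evaluation of the overall error

We say that a compact set $\Omega\subset\mathbb C\setminus(-\infty,0]$ *controls* an admissible matrix $A$ with constant $K$ if
$$
\|\varphi(A)\|_2\le K\max_{z\in\Omega}|\varphi(z)|
$$
for every $\varphi$ analytic on $\mathbb C\setminus(-\infty,0]$. The standard examples are these.

- If $A=VDV^{-1}$ with $D$ diagonal, take $\Omega=\Lambda(A)$ and $K=\kappa(V)$. For normal matrices, $K=1$.
- If the numerical range $W(A)$ avoids $(-\infty,0]$, take $\Omega=W(A)$. For rational $\varphi$ with poles off $W(A)$, the inequality holds with $K=1+\sqrt2$ by Crouzeix and Palencia [13]. It holds with $K=2$ by Jin [14] and by Lorist and Schwenninger [15, Theorem 3]. Runge's theorem extends it to our functions $\varphi$.
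- For any admissible $A$, take a contour $\Omega$ in the slit plane that surrounds $\Lambda(A)$, and $K=\frac1{2\pi}\oint_\Omega\|(zI-A)^{-1}\|_2\,|dz|$.

**Theorem 3.5.** *Let $\Omega$ control the admissible matrix $A$ with constant $K$. Suppose that $|\log|z||\le L$ and $d(z)\ge d>0$ on $\Omega$.*

(a) *If $U=\pi\sinh(N/n)\ge L+2$, then*
$$
\|\log(A)-S_{n,N}(A)\|_2\le K\left\{\left(8\pi+\frac{2L+9\pi}{2\pi n}\right)\Phi_n(d)+3e^{L-U}\right\}.
$$

(b) *If $\pi^2n\ge L+2$, then*
$$
\|\log(A)-S_n(A)\|_2\le38K\,\Phi_n(d).
$$

*Proof.* It suffices to bound the scalar error at each $\lambda=e^s\in\Omega$. Part (a) follows from (3.2), Lemma 3.1, and Lemma 3.3 summed over $\omega=2\pi jn$.

For (b), we have $U\ge\pi^2n\ge|\alpha|+2$. The coefficient of $\Phi_n$ in (a) is therefore at most $9\pi+(9\pi-4)/(2\pi)<33$.

To estimate the tail, put $d_0=d(|\lambda|)\ge d(\lambda)$ and $\theta=2d_0/\pi\in(0,1]$. By (2.1) and $d_0\cos d_0\le\sin d_0$, we have $\theta|\alpha|\le2\cos d_0$. Also $\cos d_0\le1-\theta^2$. Hence
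$$
|\alpha|-\pi^2n+2\pi nd(\lambda)\le|\alpha|-(1-\theta)(|\alpha|+2)\le2\theta-2\theta^2\le\tfrac12 .
$$
The tail is thus at most $3e^{1/2}e^{-2\pi nd(\lambda)}<5\,\Phi_n(d)$. ∎

**Remark 3.1.** Part (b) needs some condition linking $n$ and $L$. For fixed $n$, the value $S_n(\lambda)$ stays bounded as $\lambda\to+\infty$. The ratio of the error to $\Phi_n(d(\lambda))$ then tends to $2\pi^2n$.

**Remark 3.2.** There is also a relative bound. Put $r=\pi(1-\cos\frac1{2\pi n})$, which is of order $n^{-2}$. By (3.4) and part (b), the scalar error on the disk $|s|\le r$ is at most $38\,\Phi_n(\frac\pi2-\frac1{2\pi n})$. It vanishes at $s=0$, so the Schwarz lemma supplies a factor $|s|/r$. Combining this with (b) for $|s|>r$ gives an absolute constant $C$ such that
$$
|\log\lambda-S_n(\lambda)|\le Cn^2|\log\lambda|\,\Phi_n(d(\lambda))\qquad(\pi^2n\ge|\alpha|+2).
$$
For small $n$ and $A$ very near $I$, Theorem 2.1 may still give the smaller numerical value.

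In the setting of Theorem 2.1, we obtain the best asymptotic constant.

**Theorem 3.6.** *Let $A\ne I$ be HPD and $L=\|\log(A)\|_2$. For all $n$ and $N$,*
$$
\|\log(A)-S_{n,N}(A)\|_2\le4\pi\Phi_n(d_*)+\left(4\pi+\frac{L+4\pi}{\pi n}\right)\Phi_n(d_1(L))+2\sinh L\;e^{-\pi\sinh(N/n)}, \tag{3.5}
$$
*where $d_1(L)>d_*$. Moreover,*
$$
\limsup_{n\to\infty}e^{2\pi nd_*}\|\log(A)-S_n(A)\|_2\le4\pi,
$$
*with equality whenever $x_0(L)$ is irrational.*

*Proof.* Let $e^s$ be an eigenvalue with $s\neq0$. By (3.2), Lemmas 3.1 and 3.2, and oddness in $s$, the scalar error is bounded by the right side of (3.5) with $L$ replaced by $|s|$ and $d_*$ by $d(e^s)$. This expression is nondecreasing in $|s|$, and $d_*=d(e^L)$. The error vanishes for $s=0$. Unitary diagonalization now proves (3.5).

For $N=N_n$, the last term is $O(e^{-\pi^2n})$, and $d_*<\pi/2$. This gives the upper bound for the limit superior. At an eigenvalue with $|s|=L$, the same lemmas show that the modulus of the error is
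$$
4\pi e^{-2\pi nd_*}\left(|\sin(2\pi nx_0(L))|+o(1)\right).
$$
If $x_0(L)$ is irrational, the numbers $nx_0(L)$ are dense modulo $1$, and equality follows. ∎

### 3.5. Extension to arbitrary admissible matrices

The next bound keeps the exponent $2\pi nd_*$ and involves no eigenvectors. It uses the resolvent estimate of Henrici [16].

**Theorem 3.7.** *Let $A$ be admissible, with Schur form $A=Q(D+R)Q^*$, where $D$ is diagonal and $R$ is strictly upper triangular. Suppose that $2\pi nd_*>1$ and that $\pi^2n\ge|\log|\lambda||+3$ for all $\lambda\in\Lambda(A)$. Put*
$$
d'=d_*-\frac1{2\pi n},\qquad r=\pi(\sin d_*-\sin d'),\qquad\delta=(1-e^{-r})\min_{\lambda\in\Lambda(A)}|\lambda| .
$$
*Then*
$$
\|\log(A)-S_n(A)\|_2\le\frac{38\,m}{e^{2\pi nd_*-1}-1}\sum_{j=0}^{m-1}\left(\frac{\|R\|_2}\delta\right)^j .
$$

*Proof.* Let $\lambda\in\Lambda(A)$ and $|z-\lambda|\le\delta$. Then $z=e^{s'}$ for some $s'$ with $|s'-\log\lambda|\le r$. By (3.4), $r<\pi\sin d_*\le\pi-|\arg\lambda|$. Hence $|\operatorname{Im}s'|<\pi$, and (3.4) gives $d(z)\ge d'$. Since $r\le1/2$, we also have $\pi^2n\ge|\log|z||+2$.

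Let $\Omega$ be the boundary of the union of these disks. Its length is at most $2\pi\delta m$. For $z\in\Omega$, the identity
$$
(zI-D-R)^{-1}=\sum_{j=0}^{m-1}\left((zI-D)^{-1}R\right)^j(zI-D)^{-1}
$$
bounds the resolvent by $\delta^{-1}\sum_{j<m}(\|R\|_2/\delta)^j$. So $\Omega$ controls $A$ with $K=m\sum_{j<m}(\|R\|_2/\delta)^j$. Apply Theorem 3.5(b) with $d=d'$. ∎

This bound is $O(n^{m-1}e^{-2\pi nd_*})$ if $\Lambda(A)\ne\{1\}$, and $O(n^{2m-2}e^{-\pi^2n})$ otherwise. In particular, $S_n(A)\to\log(A)$ for every admissible matrix.

We now determine the true power of $n$. Let $P_\lambda$ denote the spectral projector of an eigenvalue $\lambda$.

**Theorem 3.8.** *Let $A$ be admissible with $\Lambda(A)\ne\{1\}$. Put $\Lambda_*=\{\lambda\in\Lambda(A):d(\lambda)=d_*\}$, and let $\nu$ be the largest size of a Jordan block with eigenvalue in $\Lambda_*$. Then*
$$
S_n(A)-\log(A)=\frac{n^{\nu-1}e^{-2\pi nd_*}}{(\nu-1)!}\left\{\sum_{\lambda\in\Lambda_*}c_n(\lambda)(A-\lambda I)^{\nu-1}P_\lambda+O(1/n)\right\}, \tag{3.6}
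$$
*where, with $z_\epsilon=z_\epsilon(\log\lambda)$,*
$$
c_n(\lambda)=2\pi i\sum_{\epsilon=\pm1,\ \epsilon\arg\lambda\ge0}\epsilon\left(\frac{-2i\epsilon}{\lambda\cosh z_\epsilon}\right)^{\nu-1}e^{2\pi in\operatorname{Re}z_\epsilon}.
$$
*Consequently, the sequence $\rho_n=n^{1-\nu}e^{2\pi nd_*}\|\log(A)-S_n(A)\|_2$ is bounded. Suppose that $\lambda\in\Lambda_*$ has a Jordan block of size $\nu$.*

(a) *If $\lambda$ is not real, then $\liminf\rho_n>0$.*

(b) *If $\lambda>0$ and $2x_0(|\log\lambda|)\notin\mathbb Z$, then $\limsup\rho_n>0$.*

*Proof.* Put $E_n(z)=S_n(z)-\log z$. Then
$$
E_n(A)=\sum_{\lambda\in\Lambda(A)}\sum_{j=0}^{m-1}\frac{E_n^{(j)}(\lambda)}{j!}(A-\lambda I)^jP_\lambda .
$$
If $\lambda\notin\Lambda_*$, then $d(z)\ge\eta'>d_*$ on a fixed small disk around $\lambda$. Theorem 3.5(b) and Cauchy's estimate give $E_n^{(j)}(\lambda)=O(e^{-2\pi n\eta'})$.

If $\lambda\in\Lambda_*$, then $\lambda\ne1$, and Lemma 3.4 applies. Its remainder is analytic, so by Cauchy's estimate the expansion may be differentiated. We have $\cosh z_\epsilon\ne0$ because $\operatorname{Im}z_\epsilon<\pi/2$, and
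$$
\frac{d}{d\lambda}z_\epsilon(\log\lambda)=\frac{-\epsilon}{\pi\lambda\cosh z_\epsilon}.
$$
Hence
$$
E_n^{(j)}(\lambda)=2\pi i\,n^j\sum_\epsilon\epsilon\left(\frac{-2i\epsilon}{\lambda\cosh z_\epsilon}\right)^je^{2\pi inz_\epsilon}+O\left(n^{j-1}e^{-2\pi nd_*}\right).
$$
The terms with $j\ge\nu$ are absent, because $(A-\lambda I)^\nu P_\lambda=0$ for $\lambda\in\Lambda_*$. This proves (3.6).

For the lower bounds, multiply (3.6) by $P_\lambda$. Since $(A-\lambda I)^{\nu-1}P_\lambda\ne0$, we get $\rho_n\ge c\,|c_n(\lambda)|-O(1/n)$ with $c>0$. In case (a), the sum defining $c_n(\lambda)$ has one term, whose modulus is a positive constant. In case (b),
$$
c_n(\lambda)=b_1e^{2\pi inx_0}+b_2e^{-2\pi inx_0},\qquad b_1b_2\ne0,
$$
where $x_0=x_0(|\log\lambda|)$. Since $2x_0\notin\mathbb Z$, the Cesàro means of $|c_n(\lambda)|^2$ tend to $|b_1|^2+|b_2|^2>0$. ∎

**Remark 3.3.** The exception in (b) is needed: if $\nu=1$ and $2x_0\in\mathbb Z$, then $c_n(\lambda)=0$ for every $n$. Part (a), applied to a single Jordan block, shows that the power $n^{m-1}$ in Theorem 3.7 is attained. If $A$ is normal and $\Lambda_*$ contains no real point, then (3.6) gives $\rho_n\to2\pi$.

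### 3.6. Practical selection of the parameters

Theorem 3.5(a) extends the a priori selection of [1, Algorithm 3] to non-Hermitian matrices. Given a tolerance $\varepsilon$, take the least $n$ for which the term containing $\Phi_n(d)$, including the factor $K$, is at most $\varepsilon/2$. Then take
$$
N=\left\lceil n\operatorname{arsinh}\frac{L+\max\{2,\log(6K/\varepsilon)\}}\pi\right\rceil .
$$
The error is then at most $\varepsilon$.

For example, suppose that $(A+A^*)/2$ has least eigenvalue $\mu>0$. Then $W(A)\subset\{z:\operatorname{Re}z\ge\mu,\ |z|\le\|A\|_2\}$. We may therefore use
$$
K=2,\qquad L=\max\{\log(1/\mu),\log\|A\|_2\},\qquad d=d\left(e^{L+i\arccos(\mu/\|A\|_2)}\right).
$$

The pairing (3.1) also gives
$$
S_{n,N}(A)=\frac\pi n(A-A^{-1})\sum_{k=0}^{N}{}'\cosh(k/n)\left[A+A^{-1}+2\cosh(\pi\sinh(k/n))I\right]^{-1}, \tag{3.7}
$$
where the prime halves the term $k=0$. For a dense matrix, one inversion and $N+1$ solves thus replace $2N+1$ solves.

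### 3.7. Proofs of Lemmas 3.2–3.4

Estimating the integrand by its modulus on a horizontal line would produce a constant proportional to $|\alpha|$. The following lemma uses the oscillation of $\Psi_\omega$ to gain a factor $1/\omega$.

**Lemma 3.9.** *Let $a>0$, $v\ge\pi$ and $0<T\le\infty$. For either sign,*
$$
\left|\int_0^TG(t,a)\Psi_\omega(\pm t+iv)\,dt\right|\le\frac{a+2v}\omega\,e^{-\omega y(T+iv)},
$$
*where the exponential is read as $1$ if $T=\infty$.*

*Proof.* Since $u=\pi\sinh\zeta$, a primitive of $\Psi_\omega$ is
$$
P(u)=\frac\pi2\left(\frac{e^\zeta}{i\omega+1}+\frac{e^{-\zeta}}{i\omega-1}\right)e^{i\omega\zeta}.
$$
For $u=\pm t+iv$ with $0\le t\le T$, we have
$$
\pi\cosh\operatorname{Re}\zeta=\tfrac12(|u+i\pi|+|u-i\pi|)\le t+v.
$$
By (P1), it follows that $|P(u)|\le(t+v)B$, where $B=\omega^{-1}e^{-\omega y(T+iv)}$.

The function $g(t)=G(t,a)$ is positive and decreasing on $[0,\infty)$, with $g(0)<1$ and $\int_0^\infty g=a$. Integration by parts bounds the integral by
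$$
B\left\{vg(0)+(T+v)g(T)-\int_0^T(t+v)g'(t)\,dt\right\}=B\left\{2vg(0)+\int_0^Tg(t)\,dt\right\}\le B(a+2v).
$$
For $T=\infty$, the boundary term at $T$ vanishes. ∎

*Proof of Lemma 3.2.* Put $d=d(e^a)$, $d_1=d_1(a)$, $\tau=2\sqrt a$ and $T=a+\tau$.

We first prove $d_1>d$. For $t,v>0$, the number $y=y(t+iv)$ satisfies
$$
\frac{v^2}{\sin^2y}-\frac{t^2}{\cos^2y}=\pi^2,
$$
and the left side is strictly decreasing in $y$. Comparing the points $a+i\pi$ and $T+2\pi i$, we see that $d_1>d$ if and only if $T^2-a^2<3\pi^2\cot^2d$. By (2.1) and (1.1),
$$
3\pi^2\cot^2d=\frac{3\pi a}{\sin d}=\frac{3a}2\left(a+\sqrt{a^2+4\pi^2}\right)>a\left(\frac{3a}2+3\pi\right).
$$
On the other hand, $T^2-a^2=a(4\sqrt a+4)\le a(\frac{3a}2+\frac{20}3)$. Since $20/3<3\pi$, the inequality holds.

Next, deform the real line into a contour $\Gamma$ that is symmetric about the imaginary axis. Its right half runs from $i\pi$ to $2\pi i$ along the right side of the slit, then horizontally to $T+2\pi i$, and then along the ray $\{c(T+2\pi i):c\ge1\}$. For $t=|\operatorname{Re}u|>a$, the inequality $|\cosh w|\ge|\sinh\operatorname{Re}w|$ gives
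$$
|G(u,a)|=\frac{\sinh a}{2\left|\cosh\frac{u+a}2\cosh\frac{u-a}2\right|}\le\frac{\sinh a}{\cosh t-\cosh a}. \tag{3.8}
$$
Together with $|\Psi_\omega|\le1$, this justifies the deformation at infinity. The only poles crossed are $\pm a+i\pi$. They contribute
$$
2\pi i\{\Psi_\omega(i\pi-a)-\Psi_\omega(i\pi+a)\}=4\pi e^{-\omega d}\sin(\omega x_0(a)).
$$

By (P1) and (P3), $y\ge d_1$ on $\Gamma$. We estimate the three parts of each half of $\Gamma$.

*Along the slit*, we have
$$
\int_\pi^{2\pi}|G(iv,a)|\,dv=\int_\pi^{2\pi}\frac{\sinh a}{\cosh a+\cos v}\,dv=\pi .
$$
This part contributes at most $\pi e^{-\omega d_1}$.

*On the horizontal segment*, $G(t+2\pi i,a)=G(t,a)$. By Lemma 3.9, this part contributes at most $\omega^{-1}(a+4\pi)e^{-\omega d_1}$.

*On the ray*, $|du|\le(1+2\pi/\tau)\,dt$. Since $2a=\tau^2/2$,
$$
\int_T^\infty\frac{\sinh a\,dt}{\cosh t-\cosh a}=\log\left(1+\frac{1-e^{-2a}}{e^\tau-1}\right)\le\frac{\tau^2/2}{\tau+\tau^2/2}=\frac\tau{\tau+2}.
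$$
By (3.8), this part contributes at most $\frac{\tau+2\pi}{\tau+2}e^{-\omega d_1}\le\pi e^{-\omega d_1}$.

Adding the contributions of both halves proves the lemma. ∎

*Proof of Lemma 3.3.* Since $J_\omega$ is odd and $d(e^{-s})=d(e^s)$, we may assume $\beta\ge0$.

For $0<\beta<\pi$, move the line of integration to $\operatorname{Im}u=\pi$. The only pole crossed is $i\pi-s$. Since $G(t+i\pi,s)=G(t,s-i\pi)$, we obtain
$$
J_\omega(s)=2\pi i\,\Psi_\omega(i\pi-s)+\int_{-\infty}^\infty G(t,s-i\pi)\Psi_\omega(t+i\pi)\,dt. \tag{3.9}
$$
The right side extends $J_\omega$ continuously to the line $\beta=\pi$. Hence
$$
H(s)=\frac{J_\omega(s)}{\Psi_\omega(i\pi-s)}
$$
is continuous on the strip $0\le\beta\le\pi$ and analytic inside it. For $\beta<\pi$, the denominator has modulus $e^{-\omega d(e^s)}$. It remains to bound $H$.

We first check its growth. If $s'=\alpha+i\beta'$ with $|\beta'|\le\pi/2$, then $|\cosh\frac{t\pm s'}2|\ge2^{-1/2}\cosh\frac{t\pm\alpha}2$ for real $t$. Therefore
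$$
\int_{\mathbb R}|G(t,s')|\,dt\le\int_{\mathbb R}\frac{2\cosh\alpha}{\cosh t+\cosh\alpha}\,dt\le4(1+|\alpha|).
$$
Use the definition of $J_\omega$ for $\beta\le\pi/2$ and (3.9) for $\beta\ge\pi/2$. Since $|\Psi_\omega|\ge e^{-\pi\omega/2}$, we get $H(s)=O(1+|\alpha|)$ in the strip, for fixed $\omega$.

On the edge $\beta=0$, Lemma 3.2 and oddness give
$$
|H|\le8\pi+\frac{2|\alpha|+8\pi}\omega .
$$
On the edge $\beta=\pi$, the denominator has modulus $1$. There (3.9) and Lemma 3.9, with $v=\pi$ and $T=\infty$, give
$$
|H|\le2\pi+\frac{2|\alpha|+4\pi}\omega .
$$

For $c>0$, consider the harmonic function
$$
h_c(s)=8\pi+\frac1\omega\left(8\pi+c+\frac{\alpha^2+\beta(\pi-\beta)}c\right).
$$
Since $c+\alpha^2/c\ge2|\alpha|$, the subharmonic function $|H|-h_c$ is nonpositive on both edges. It tends to $-\infty$ as $|\alpha|\to\infty$. By the maximum principle, $|H|\le h_c$ throughout the strip. At a given interior point, choose
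$$
c=\sqrt{\alpha^2+\beta(\pi-\beta)}\le|\alpha|+\frac\pi2.
$$
This gives $|H(s)|\le8\pi+(2|\alpha|+9\pi)/\omega$. ∎

*Proof of Lemma 3.4.* Put $d=d(e^{s_0})<\pi/2$. The poles of $G(\cdot,s_0)$ in the upper half-plane all have real part $\pm\operatorname{Re}s_0$. The lowest ones are $i\pi-\epsilon s_0$ with $\epsilon\operatorname{Im}s_0\ge0$, and $y=d$ at these poles. By (P1) and (P2), there is an $\eta_1\in(d,\pi/2)$ such that $y>\eta_1$ at all the others.

The function $y$ is continuous, and the poles lie on at most two vertical lines, along which $y$ is monotone. So this separation persists in a small closed disk $\mathcal V$ around $s_0$. We shrink $\mathcal V$ so that $\frac34d\le\operatorname{Im}z_\epsilon(s)<\eta_1$ on it, for the relevant $\epsilon$.

Now write
$$
J_\omega(s)=\int_{\mathbb R}\pi\cosh x\;G(\pi\sinh x,s)\,e^{i\omega x}\,dx
$$
and move the line to $\operatorname{Im}x=\eta_1$. Because $\eta_1<\pi/2$, the integrand decays double-exponentially between the two lines, uniformly for $s\in\mathcal V$. The poles crossed are the points $z_\epsilon(s)$, with residues $\epsilon e^{i\omega z_\epsilon(s)}$. Therefore
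$$
J_\omega(s)=2\pi i\sum_\epsilon\epsilon\,e^{i\omega z_\epsilon(s)}+O(e^{-\omega\eta_1}),
$$
uniformly for $s\in\mathcal V$ and $\omega>0$.

Insert this into (3.2). The terms with $j\ge2$ sum to $O(e^{-3\pi nd})$. By Lemma 3.1, the tail is $O(e^{-\pi^2n})$. The assertion follows with $\eta=\min\{\eta_1,\frac32d\}$. ∎

## 4. Numerical examples

The numbers below are evaluations of scalar formulas; no matrix experiments were run.

The test matrices of [1] are HPD with $L=\frac12\log\kappa(A)$, and the relative tolerance is $10^{-11}$. For each one, we take the least $n$ for which the first two terms of (3.5) are below $10^{-11}L$. We then take the least $N$ for which the whole bound is below this value.

| $\kappa(A)$ | $n$ in [1] | Nodes in [1] | $(n,N)$ from (3.5) | Nodes | Solves in (3.7) | Relative bound |
|---|---|---|---|---|---|---|
| $10^1$ | 6 | 45 | (5, 15) | 31 | 16 | $5.2\times10^{-13}$ |
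| $10^4$ | 10 | 85 | (8, 24) | 49 | 25 | $7.6\times10^{-12}$ |
| $10^7$ | 15 | 139 | (12, 37) | 75 | 38 | $5.7\times10^{-12}$ |

The leading terms are accurate even for small $n$. For $\kappa(A)=10$ and $n=2$, the leading term in Lemma 3.2 predicts a relative error of $4.6\times10^{-5}$. This agrees with the value plotted in [1, Fig. 1]. For $\lambda=i$, we have $d(\lambda)=\pi/6$. Direct summation gives $S_1(i)-\log i\approx0.242\,i$, and the leading term in (3.6) is $2\pi i\,e^{-\pi^2/3}\approx0.234\,i$.

## 5. Concluding remarks

The DE formula of [1] converges for every admissible matrix, and Theorem 3.7 bounds its error explicitly with the full exponent $2\pi nd_*$. When $\Lambda(A)\neq\{1\}$, nonnormality affects the asymptotic bound only through the constant and the power of $n$ identified in Theorem 3.8.

The smallest constant that can replace $38$ in Theorem 3.5(b) is at least $4\pi$, by Theorem 3.6, and we have not determined it. Rounding errors, including those in the paired form (3.7), are outside the present analysis.
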